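\documentclass[preprint,10pt]{elsarticle}

\usepackage{amsmath,amsopn,amssymb}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newproof{proof}{Proof}

\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ran}{ran}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\begin{frontmatter}
\title{On consistent $\top$-Stein equations $X=AX^\top B+C$:\\
a universal doubling bound in exact arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns the $\top$-Stein equation $X=AX^\top B+C$ under the sole assumption that it has a solution. We first show that $k$ steps of Smith's doubling iteration, convergent or not, followed by one positive definite Stein equation and $k$ averaging steps, leave a residual of Frobenius norm at most $2^{-k}\|X\|_F$ for every solution $X$. The factor $2^{-k}$ is independent of the dimensions, the spectra, the Jordan structure and the conditioning. Similar bounds hold for Stein and Sylvester equations and for $\top$-Sylvester equations with a regular pencil. We then show that, for coefficients of bounded norm, $\Theta(\log(1/\varepsilon))$ matrix products and inversions are sufficient, and in the worst case necessary, for a residual of $\varepsilon\|X\|_F$. All results assume exact arithmetic.
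\end{abstract}

\end{frontmatter}

\section{Introduction}

Our aim is to determine how many matrix operations are needed to solve the $\top$-Stein equation
\begin{equation}\label{TS}
X=AX^\top B+C,
\end{equation}
with data $A,B,C\in\mathbb{C}^{m\times n}$, when nothing is known except that a solution exists. The same question arises for the Stein and Sylvester equations
\begin{equation}\label{Syl}
X=AXB+C,\qquad AX-XB=C,
\end{equation}
and for the $\top$-Sylvester equation
\begin{equation}\label{TSyl}
AX+X^\top B=C.
\end{equation}

Lin and Chiang~\cite{LinChiang2012} characterized the unique solvability of~\eqref{TS} by the spectrum of $A^\top B$, and applied the doubling iteration of Smith~\cite{Smith68} when the spectral radius satisfies $\rho(A^\top B)<1$. That restriction is much stronger than solvability, and the underlying fixed-point iteration needs it~\cite[Theorem~3]{Zhou2011}. Smith-type methods for solvable cases outside this range are left as a problem in~\cite{LinChiang2012,Chiang2013}. The standard theory of the other fast iterations for~\eqref{Syl}, such as the sign function, ADI and Akhiezer iterations, likewise assumes that the spectra lie in known, separated regions~\cite{Roberts80,Poloni2020,Ballew2025}.

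Without such information there are two established approaches. Schur-type methods~\cite{Bartels72,Chiang2013,DeTeran2019} treat uniquely solvable equations by first solving a non-Hermitian eigenvalue problem. Its reduction to matrix operations in~\cite{Banks2023} is randomized, and the number of operations grows with the dimension. Krylov methods~\cite{Wang2007} apply to all consistent equations. For a linear system with an operator of bounded norm and a solution $x$, they guarantee a residual $\varepsilon\|x\|$ after $O(1/\varepsilon)$ steps in every dimension. For general systems accessed through products with the operator and its adjoint, this order is optimal~\cite{Nemirovsky92}.

We show that for~\eqref{TS} the order $1/\varepsilon$ can be replaced by $\log(1/\varepsilon)$. We run $k$ steps of Smith's iteration, even if it diverges, solve one Stein equation whose operator is positive definite, and average $k$ times. The output $\widehat X_k$ satisfies
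\begin{equation}\label{main}
\|C+A\widehat X_k^\top B-\widehat X_k\|_F\le 2^{-k}\|X\|_F
\end{equation}
for every solution $X$ of~\eqref{TS}. The equation may be singular, and its operator may have Jordan blocks of any size inside, on and outside the unit circle. If $\|A\|,\|B\|\le\mu$ with $\mu\ge2$, then twice this bound is achieved by a fixed sequence of at most $14k+8\lceil\log_2\log_2\mu\rceil+26$ matrix products and inversions. A lower bound of order $k$ holds even for methods that adapt their parameters to the data. To our knowledge, no logarithmic bound independent of the dimension was previously available for general coefficients, even for uniquely solvable Sylvester equations.

Several ingredients have precedents. The averaging step is the formula with which Zhou, Lam and Duan~\cite[Proposition~1]{Zhou2011} recover exact solutions from the squared equation. Repeating it produces a Ces\`aro mean, the classical means of solving $(I-T)x=y$ for power bounded $T$~\cite{LinSine83}. Selecting an orbit by least squares before averaging is the idea of least squares shadowing~\cite{Wang2014}. The graph of a high matrix power appears in inverse-free spectral dichotomy~\cite{Bai97}, and the rate $1/2$ is familiar from doubling in critical cases~\cite{Chiang2009}. The new observation is that controlling only the two ends of the orbit removes all growth and spectral hypotheses, and that this least squares problem is itself a Stein equation.

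Our results assume exact arithmetic. Intermediate matrices can be as large as $\mu^{2^k}$ or a fixed power of it. We therefore claim neither numerical stability nor a practical advantage over Schur-type methods where those apply.

Section~2 proves~\eqref{main}. Section~3 treats~\eqref{Syl}, \eqref{TSyl} and operator equations. The upper and lower bounds on the number of operations are in Section~4, and Section~5 concludes.

\section{Residual bounds for the Matrix Equation $X=AX^\top B+C$}

We write $\|\cdot\|$ for the spectral or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $A^H$ for the conjugate transpose. Define operators on $\mathbb{C}^{m\times n}$ by $\M_0(X)=AX^\top B$ and $\M_{j+1}=\M_j^2$. For $j\ge1$ we have $\M_j(X)=A_jXB_j$, where
\begin{equation}\label{powers}
A_1=AB^\top,\quad B_1=A^\top B,\qquad A_{j+1}=A_j^2,\quad B_{j+1}=B_j^2.
\end{equation}
The residual of a matrix $Y$ is $\res(Y)=C-(I-\M_0)Y$. For an integer $k\ge1$, our method is the following.

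\begin{itemize}
\item {\bf The averaged Smith method}:
\begin{enumerate}
\item Put $C_0=C$ and compute
\begin{equation}\label{forward}
C_{j+1}=C_j+\M_j(C_j),\qquad j=0,\ldots,k-1.
\end{equation}
\item Find $Y_k$ from
\begin{equation}\label{middle}
Y_k+(A_k^HA_k)\,Y_k\,(B_kB_k^H)=-A_k^HC_kB_k^H .
\end{equation}
\item Compute
\begin{equation}\label{backward}
Y_j=\tfrac12\bigl(Y_{j+1}+\M_j(Y_{j+1})+C_j\bigr),\qquad j=k-1,\ldots,0,
\end{equation}
and return $\widehat X_k=Y_0$.
\end{enumerate}
\end{itemize}

Step~1 is Smith's doubling iteration. The operator in~\eqref{middle} is $I+\M_k^*\M_k$, where the adjoint refers to the Frobenius inner product. It is positive definite, so the method is defined for all data.

To interpret the method, let $N=2^k$ and consider the orbit $Z_{s+1}=AZ_s^\top B+C$, for which $Z_N=\M_k(Z_0)+C_k$. Step~2 selects the starting matrix $Z_0=Y_k$ that minimizes $\|Z_0\|_F^2+\|Z_N\|_F^2$. Step~3 returns the mean of $Z_0,\ldots,Z_{N-1}$, whose residual is $(Z_N-Z_0)/N$. The size of the orbit between its two ends plays no role. The next two lemmas turn this into a proof.

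\begin{Lemma}\label{halving}
Let $Y_k$ be any matrix, and let $C_j$ and $Y_j$ be given by~\eqref{forward} and~\eqref{backward}. Then
\[
\res(Y_0)=2^{-k}\bigl(C_k-(I-\M_k)Y_k\bigr).
\]
Moreover, $C_k=(I-\M_k)X$ for every solution $X$ of~\eqref{TS}.
\end{Lemma}

\begin{proof}
Since $(I-\M_j)(I+\M_j)=I-\M_{j+1}$, we have
\begin{align*}
C_j-(I-\M_j)Y_j
&=C_j-\tfrac12(I-\M_j)C_j-\tfrac12(I-\M_{j+1})Y_{j+1}\\
&=\tfrac12\bigl(C_{j+1}-(I-\M_{j+1})Y_{j+1}\bigr).
\end{align*}
This gives the first claim. If $C_j=(I-\M_j)X$, then $C_{j+1}=(I+\M_j)C_j=(I-\M_{j+1})X$, which gives the second. \qed
\end{proof}

\begin{Lemma}\label{ends}
Let $\E$ be a bounded linear operator on a Hilbert space. Let $c=(I-\E)x$ and $y=-(I+\E^*\E)^{-1}\E^*c$. Then
\begin{equation}\label{Rdef}
c-(I-\E)y=\mathcal{R}x,\qquad \mathcal{R}:=(I-\E)(I+\E^*\E)^{-1}(I+\E^*).
\end{equation}
Furthermore, $\|\mathcal{R}x\|\le\|x\|$ and $\|y\|\le\sqrt2\,\|x\|$.
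\end{Lemma}

\begin{proof}
Put $u=x-y$ and $v=\E u$. Then $c-(I-\E)y=(I-\E)u=u-v$, and
\[
(I+\E^*\E)u=x+\E^*\E x+\E^*(x-\E x)=(I+\E^*)x.
\]
This proves~\eqref{Rdef}. Taking the inner product of the last equation with $u$ gives $\|u\|^2+\|v\|^2=\langle x,u+v\rangle$, so this inner product is real. By the parallelogram law,
\[
\|u-v\|^2=2\langle x,u+v\rangle-\|u+v\|^2=\|x\|^2-\|x-u-v\|^2\le\|x\|^2 .
\]
Finally, $y$ minimizes the function $z\mapsto\|z\|^2+\|\E z+c\|^2$, whose value at $z=x$ is $2\|x\|^2$. \qed
\end{proof}

Let $\nu$ be the norm of the Moore--Penrose inverse of $I-\M_0$ with respect to the Frobenius norm. For a uniquely solvable equation, $\nu=\|(I-\M_0)^{-1}\|$.

\begin{Theorem}\label{universal}
Let $A,B,C\in\mathbb{C}^{m\times n}$, and let $X$ be any solution of~\eqref{TS}. For every $k\ge1$,
\[
\|\res(\widehat X_k)\|_F\le2^{-k}\|X\|_F .
\]
The distance from $\widehat X_k$ to the solution set is at most $2^{-k}\nu\|X\|_F$. In particular, if the solution is unique, then $\|\widehat X_k-X\|_F\le2^{-k}\nu\|X\|_F$.
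\end{Theorem}

\begin{proof}
By Lemma~\ref{halving}, we may apply Lemma~\ref{ends} with $\E=\M_k$, $x=X$, $c=C_k$ and $y=Y_k$. The two lemmas give
\begin{equation}\label{exactres}
\res(\widehat X_k)=2^{-k}\,\mathcal{R}X,
\end{equation}
and hence the first bound. The residual lies in the range of $I-\M_0$. Therefore $\widehat X_k+(I-\M_0)^\dagger\res(\widehat X_k)$ is a solution, which proves the rest. \qed
\end{proof}

The residual bound is attained when $A=0$. An eigenvalue $-1$ of $A^\top B$ needs no special treatment: for the example $x=-x+c$ of~\cite{LinChiang2012}, the method returns $c/2$ for every $k$. For a singular equation the theorem controls the residual and the distance to the solution set, but it does not assert that $\widehat X_k$ stays bounded along that set.

The Frobenius norm can be replaced by any unitarily invariant norm at a small cost. The proof uses Fourier representations in the manner of Bhatia, Davis and McIntosh~\cite{Bhatia83}. We state the lemma so that it also covers $C^*$-algebras, where $(\cdot)^H$ denotes the involution.

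\begin{Lemma}\label{multiplier}
Let $\mathcal{X}$ be $\mathbb{C}^{m\times n}$ with a unitarily invariant norm, or a unital $C^*$-algebra. Let $P$ and $Q$ be invertible, with $\|P\|\|Q\|\le2^{2^\ell}$ and $\ell\ge2$. Define $\E(X)=PXQ$ and $\E^*(X)=P^HXQ^H$ on $\mathcal{X}$. Then $I+\E^*\E$ is invertible, and the operator $\mathcal{R}$ in~\eqref{Rdef} has norm at most $\ell+4$ on $\mathcal{X}$.
\end{Lemma}

\begin{proof}
Take polar decompositions $P=Ue^S$ and $Q=e^TV$, with $U,V$ unitary and $S,T$ Hermitian. Put $\D(X)=SX+XT$ and $\cU(X)=UXV$, so that $\E=\cU e^{\D}$ and $\E^*=e^{\D}\cU^{-1}$. The operators $\cU$ and $e^{\ii\theta\D}$, $\theta\in\mathbb{R}$, are invertible isometries. Hence $\D$ has real spectrum, and $I+\E^*\E=I+e^{2\D}$ is invertible. Expanding~\eqref{Rdef} yields
\[
2\mathcal{R}=(\sech\D)\,\cU^{-1}-\cU\sech\D-\tanh\D-\cU(\tanh\D)\,\cU^{-1},
\]
so $\|\mathcal{R}\|\le\|\sech\D\|+\|\tanh\D\|$.

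For $|\mathrm{Im}\,z|<\pi/2$ we have the classical formulas
\[
\sech z=\int_0^\infty\frac{\cos\theta z}{\cosh(\pi\theta/2)}\,d\theta,\qquad
\tanh z=\int_0^\infty\frac{\sin\theta z}{\sinh(\pi\theta/2)}\,d\theta .
\]
The integrals converge locally uniformly, so they hold for $\D$ and its real translates. Also $\|\cos(\theta(\D-t))\|\le1$ for real $\theta$ and $t$. The first formula therefore gives $\|\sech\D\|\le\sech0=1$.

Let $a=(2^\ell+1)\ln2$. Since $\|e^{\D}\|\le\|P\|\|Q\|$, the operator $\mathcal{F}=e^{2(\D-a)}$ has norm at most $1/4$. Thus
\[
\|\tanh(\D-a)\|=\|(\mathcal{F}-I)(\mathcal{F}+I)^{-1}\|\le5/3 .
\]
From $\sin\theta z-\sin\theta(z-a)=2\sin(\theta a/2)\cos(\theta(z-a/2))$ we obtain
\[
\|\tanh\D-\tanh(\D-a)\|\le\int_0^\infty\frac{\min(a\theta,2)}{\sinh(\pi\theta/2)}\,d\theta
\le\frac4\pi+\frac4\pi\ln\coth\frac{\pi}{2a},
\]
where the integral is split at $\theta=2/a$. For $\ell\ge2$ we have $\coth\frac{\pi}{2a}\le1+\frac{2a}{\pi}\le2^\ell$. Altogether,
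\[
\|\mathcal{R}\|\le1+\frac53+\frac4\pi(1+\ell\ln2)\le\ell+4,
\]
as claimed. \qed
\end{proof}

From now on, for a given $\mu\ge2$, we put
\begin{equation}\label{ell}
\ell=k+1+\lceil\log_2\log_2\mu\rceil,\qquad\Lambda=2^{2^\ell}\ge16 .
\end{equation}
If $\|A\|,\|B\|\le\mu$, then~\eqref{powers} gives $\|A_k\|^2,\|B_k\|^2\le\mu^{2^{k+1}}\le\Lambda$.

\begin{Theorem}\label{uinorm}
Let $\|A\|,\|B\|\le\mu$ with $\mu\ge2$, and let $X$ be any solution of~\eqref{TS}. For every unitarily invariant norm $\|\cdot\|_u$ and every $k\ge1$,
\[
\|\res(\widehat X_k)\|_u\le(\ell+4)\,2^{-k}\|X\|_u .
\]
\end{Theorem}

\begin{proof}
For matrices, $\mathcal{R}$ depends continuously on $P$ and $Q$, so Lemma~\ref{multiplier} extends to singular $P$ and $Q$. Apply it to~\eqref{exactres} with $P=A_k$ and $Q=B_k$. \qed
\end{proof}

\section{Stein and Sylvester-type equations}

Section~2 uses only two properties of $\M_0$: it is linear over $\mathbb{R}$, and its square is a two-sided multiplication. This lets us treat the other equations of the introduction. Part~3 below uses the transformation of~\eqref{TSyl} given in~\cite{LinChiang2012}.

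\begin{Theorem}\label{others}
Let $k\ge1$. In each part, $X$ denotes any solution of the equation in question.
\begin{enumerate}
\item Theorems~\ref{universal} and~\ref{uinorm} hold for $X=Af(X)B+C$, where $f(X)$ is $X$, $\overline X$ or $X^H$, and $\M_0(X)=Af(X)B$.

\item Consider $AX-XB=C$, scaled so that $\|A\|,\|B\|\le1$. Applied to
\begin{equation}\label{shifted}
X=(2I+A)^{-1}X(2I+B)+(2I+A)^{-1}C,
\end{equation}
the method gives $\|C-A\widehat X_k+\widehat X_kB\|_F\le3\cdot2^{-k}\|X\|_F$.

\item Consider~\eqref{TSyl} with square coefficients and a regular pencil $(A,B^\top)$. Choose any $b$ with $|b|\le1/2$ such that $G=A+bB^\top$ is invertible. Applied to
\[
X=-G^{-1}X^\top(B+bA^\top)+G^{-1}(C+bC^\top),
\]
the method gives $\|C-A\widehat X_k-\widehat X_k^\top B\|_F\le(2\|A\|+\|B\|)\,2^{-k}\|X\|_F$.
\end{enumerate}
\end{Theorem}

\begin{proof}
For part~1, replace $(A_1,B_1)$ in~\eqref{powers} by $(A^2,B^2)$, $(A\overline A,\overline BB)$ or $(AB^H,A^HB)$, respectively. The proofs are unchanged.

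In parts~2 and~3, let $R$ and $R'$ be the residuals of a matrix in the original and in the transformed equation. In part~2 we have $R=(2I+A)R'$. In part~3 we have $R+bR^\top=GR'$, and therefore $\frac12\|R\|_F\le\|G\|\|R'\|_F$. In both cases $X$ solves the transformed equation, so $\|R'\|_F\le2^{-k}\|X\|_F$ for the matrix $\widehat X_k$. The bounds follow. \qed
\end{proof}

Since the dimensions never enter, the method also applies to operator equations. There it shows that solvability in a large algebra forces approximate solvability in the algebra generated by the data.

\begin{Theorem}\label{cstar}
Let $\mathfrak{A}\subseteq\mathfrak{B}$ be $C^*$-algebras with a common unit, and let $A,B,C\in\mathfrak{A}$ with $\|A\|,\|B\|\le1$. Suppose that $AX-XB=C$ for some $X\in\mathfrak{B}$. Then the method, applied to~\eqref{shifted}, produces elements $\widehat X_k\in\mathfrak{A}$ with
\[
\|C-A\widehat X_k+\widehat X_kB\|\le3(k+6)\,2^{-k}\|X\|,\qquad k\ge1 .
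\]
\end{Theorem}

\begin{proof}
The coefficients of~\eqref{shifted} are invertible in $\mathfrak{A}$ and have norm at most $3$, so we may take $\mu=4$ and $\ell=k+2$. By Lemma~\ref{multiplier}, the operator in~\eqref{middle} is invertible both on $\mathfrak{A}$ and on $\mathfrak{B}$. Hence $Y_k$ and $\widehat X_k$ lie in $\mathfrak{A}$. Lemma~\ref{halving} and the identity~\eqref{Rdef} are purely algebraic, so~\eqref{exactres} holds in $\mathfrak{B}$. Now apply the bound of Lemma~\ref{multiplier} on $\mathfrak{B}$, and multiply the residual by $2I+A$. \qed
\end{proof}

If the spectra of $A$ and $B$ are disjoint, the map $X\mapsto AX-XB$ is invertible~\cite{Rosenblum56}. In that case $\widehat X_k\to X$ in norm, and no contour separating the spectra has to be known.

\section{Complexity of Smith-type methods}

A \emph{matrix program} is a finite sequence of instructions applied to $A$, $B$, $C$ and identity matrices. Each instruction forms a linear combination, a transpose, a complex conjugate, a product or an inverse of matrices already obtained. The scalars in the linear combinations are fixed, and the last matrix is the output. The \emph{cost} is the number of products and inversions. The program \emph{breaks down} if it tries to invert a singular matrix.

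To express our method as a matrix program, we must solve~\eqref{middle}, whose condition number can be doubly exponential in $k$. The sign function iteration of Roberts~\cite{Roberts80} does this in $O(\ell)$ steps when it is scaled by a priori spectral bounds, in the spirit of~\cite{ByersXu2008}.

\begin{Lemma}\label{newton}
Let $\Lambda=2^{2^\ell}$ with an integer $\ell\ge2$. Let $H$ and $K$ be positive semidefinite with norms at most $\Lambda$, and let $Y+HYK=R$. A fixed sequence of $8\ell+14$ products and inversions, applied to $H$, $K$ and $R$, yields a matrix $\widetilde Y$ with
\[
\|\widetilde Y-Y\|_F\le7\Lambda^{-3}\|Y\|_F .
\]
Only positive definite matrices are inverted.
\end{Lemma}

\begin{proof}
Put $\eta=\Lambda^{-4}$, and define $Y'$ by $Y'+(H+\eta I)Y'(K+\eta I)=R$. The operator of this equation is at least $I$, and it differs from the original one by at most $2\eta\Lambda+\eta^2\le3\Lambda^{-3}$ in norm. Hence $\|Y'-Y\|_F\le3\Lambda^{-3}\|Y\|_F$. With two operations we form $U=(H+\eta I)^{-1}$, $V=K+\eta I$ and $W=UR$. They satisfy
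\begin{equation}\label{invariant}
UY'+Y'V=W .
\end{equation}
This implies $U^{-1}Y'+Y'V^{-1}=U^{-1}WV^{-1}$. So, for any $\gamma>0$, the step
\[
(U,V,W)\ \longleftarrow\ \frac1{2\gamma}\bigl(U+U^{-1},\ V+V^{-1},\ W+U^{-1}WV^{-1}\bigr)
\]
preserves~\eqref{invariant}. It also keeps $U$ and $V$ positive definite, and it costs four operations.

Let $\beta_j=2^{2^j}$. Initially the spectra of $U$ and $V$ lie in $[\beta_{\ell+2}^{-1},\beta_{\ell+2}]$. The function $(u+u^{-1})/2$ maps $[\beta_j^{-1},\beta_j]$ into $[1,\beta_j]$. Thus a step with $\gamma=\beta_{j-1}$ moves spectra from $[\beta_j^{-1},\beta_j]$ into $[\beta_{j-1}^{-1},\beta_{j-1}]$. After $\ell+2$ such steps they lie in $[1/2,2]$.

Now take $\ell+1$ steps with $\gamma=1$. For each eigenvalue $u$, the number $q=(u-1)/(u+1)$ starts with $|q|\le1/3$ and is squared at every step. At the end $0\le q\le9^{-2^\ell}\le\Lambda^{-3}$. Since $u-1=2q/(1-q)$, we get $\|U-I\|,\|V-I\|\le3\Lambda^{-3}$. By~\eqref{invariant}, the matrix $\widetilde Y=W/2$ satisfies $\|\widetilde Y-Y'\|_F\le3\Lambda^{-3}\|Y'\|_F$. Together with the bound on $Y'-Y$, this proves the estimate. The cost is $2+4(2\ell+3)=8\ell+14$. \qed
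\end{proof}

\begin{Theorem}\label{upper}
For every $k\ge1$ and $\mu\ge2$ there is a matrix program, independent of $m$ and $n$, of cost at most
\[
14k+8\lceil\log_2\log_2\mu\rceil+26
\]
with the following property. Whenever $\|A\|,\|B\|\le\mu$, it does not break down, and its output $\widetilde X$ satisfies $\|\res(\widetilde X)\|_F\le2^{1-k}\|X\|_F$ for every solution $X$ of~\eqref{TS}.
\end{Theorem}

\begin{proof}
Run the averaged Smith method, replacing $Y_k$ by the approximation from Lemma~\ref{newton}, with $\ell$ and $\Lambda$ as in~\eqref{ell}. By Lemma~\ref{ends}, $\|Y_k\|_F\le\sqrt2\|X\|_F$. The replacement therefore changes $C_k-(I-\M_k)Y_k$ by at most
\[
(1+\Lambda)\cdot7\sqrt2\,\Lambda^{-3}\|X\|_F\le\|X\|_F .
\]
Lemmas~\ref{halving} and~\ref{ends} now give the residual bound. Each of~\eqref{powers}, \eqref{forward} and~\eqref{backward} costs $2k$ products, and setting up~\eqref{middle} costs four. The total is $6k+8\ell+18$, which is the stated number. \qed
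\end{proof}

In particular, a uniquely solvable equation with coefficients of bounded norm is solved to relative error $\varepsilon$ at cost $O(\log(2+\nu/\varepsilon))$. We next show that the logarithmic order of Theorem~\ref{upper} cannot be improved. The reason is that, on diagonal data with a right-hand side of rank one, each operation multiplies a certain rank by at most five.

\begin{Lemma}\label{rank}
Let $A,B\in\mathbb{C}^{n\times n}$ be diagonal, and let $C=ee^\top$ with $e=(1,\ldots,1)^\top$. If a matrix program of cost $s$ does not break down on these data, then its output is the sum of a diagonal matrix and a matrix of rank at most $5^s$.
\end{Lemma}

\begin{proof}
We maintain a subspace $\V\subseteq\mathbb{C}^n$, closed under conjugation, with the following property. Every matrix obtained so far has the form $D+R$, where $D$ is diagonal and the ranges of $R$ and $R^\top$ lie in $\V$. Initially $\V$ is spanned by $e$. Linear combinations, transposition and conjugation need no change of $\V$.

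For a product $(D_1+R_1)(D_2+R_2)$, it suffices to replace $\V$ by
\[
\V+D_1\V+\overline{D_1}\V+D_2\V+\overline{D_2}\V .
\]

Suppose that $D+R$ is inverted, and let $J$ be the diagonal projector onto $\ker D$. As $R$ is injective on $\ker D$, we have $\operatorname{rank}J\le\dim\V$. Put $G=(D+J)^{-1}$. Then
\[
(D+R)^{-1}-G=G(J-R)(D+R)^{-1}=(D+R)^{-1}(J-R)G .
\]
Since $GJ=J$, it suffices to replace $\V$ by $\V+\ran J+G\V+\overline G\V$. In both cases the dimension is multiplied by at most five. \qed
\end{proof}

\begin{Theorem}\label{lower}
For every $0<\varepsilon\le1/4$ there is a uniquely solvable equation~\eqref{TS}, with unitary $A$ and $B$, on which every matrix program achieving $\|\res(\widetilde X)\|_F\le\varepsilon\|X\|_F$ has cost at least $\log_5\frac1{32\varepsilon}$.
\end{Theorem}

\begin{proof}
Let $n=2\lfloor1/(4\varepsilon)\rfloor$, so that $n$ is even and $1/(4\varepsilon)\le n\le1/(2\varepsilon)$. Take $C=ee^\top$ and
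\[
A=B=\diag(a_0,\ldots,a_{n-1}),\qquad a_j=\exp\frac{\ii\pi(4j+1)}{2n}.
\]
Then $\M_0$ is an isometry, and $A^n=\ii I$ gives $\M_0^n=-I$. Hence $(I-\M_0)^{-1}=\frac12\sum_{l=0}^{n-1}\M_0^l$ and $\nu\le n/2$. The solution is $X=\frac12FF^\top$, where $F=[e,Ae,\ldots,A^{n-1}e]$. Since $F^HF=nI$, all singular values of $X$ equal $n/2$, and $\|X\|_F^2=n^3/4$. The assumed residual bound implies
\begin{equation}\label{quarter}
\|\widetilde X-X\|_F^2\le\tfrac1{16}\|X\|_F^2=n^3/64 .
\end{equation}

The entries of $X$ are $x_{ij}=1/(1-a_ia_j)$. If $i+j=n-1$, then $a_ia_j=e^{-\ii\pi/n}$ and $|x_{ij}|\ge n/\pi$. The upper right block of $X$ of order $n/2$ contains $n/2$ such entries. Its squared Frobenius norm is thus at least $n^3/(2\pi^2)\ge n^3/20$, while its singular values are at most $n/2$.

If the cost is $s$, then by Lemma~\ref{rank} the corresponding block of $\widetilde X$ has rank at most $5^s$. The Eckart--Young theorem gives
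\[
\|\widetilde X-X\|_F^2\ge n^3/20-5^sn^2/4 .
\]
Comparison with~\eqref{quarter} yields $5^s\ge n/8\ge1/(32\varepsilon)$. \qed
\end{proof}

Theorem~\ref{lower} concerns a single equation and allows arbitrary scalars. It therefore also applies to methods that choose their scalars or instructions from the data, such as Krylov methods and ADI with optimal shifts. The same data give the same lower bound for $X=AXB+C$.

Unlike the Smith, ADI and sign function iterations with fixed parameters, our method uses complex conjugation, namely in~\eqref{middle}. For complex data this is unavoidable, even for well-conditioned equations of order two.

\begin{Theorem}\label{conj}
Let $\mathcal{K}$ be the class of uniquely solvable equations~\eqref{TS} with $A,B,C\in\mathbb{C}^{2\times2}$, $\|A\|,\|B\|\le2$ and $\nu\le5$. Suppose that a matrix program uses no conjugation and never breaks down on $\mathcal{K}$. Then on some equation in $\mathcal{K}$ its output satisfies $\|\widetilde X-X\|_F\ge\|X\|_F>0$.
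\end{Theorem}

\begin{proof}
Let $B=I$ and $A=\diag(z,w)$. In the coordinates $x_{11}$, $x_{22}$, $(x_{12},x_{21})$,
\[
I-\M_0=(1-z)\oplus(1-w)\oplus\begin{bmatrix}1&-z\\-w&1\end{bmatrix}.
\]
The inverse of the last block has norm at most $(1+\max(|z|,|w|))/|1-zw|$. Let $\Delta$ be the disc $|z+\ii|\le1/2$. It follows that the equation belongs to $\mathcal{K}$ when $z\in\Delta$ and $w=0$, and also when $z\in\partial\Delta$ and $w=\ii$.

For $C=0$, every matrix formed by the program is diagonal. Its first entry depends only on $z$ and its second only on $w$. The two families above thus show that there is no breakdown for $C=0$, $w=\ii$ and any $z\in\Delta$. The set of inputs without breakdown is open, and $\Delta$ is compact. So the same is true for $C=te_1e_2^\top$ with some fixed small $t\ne0$.

For these data the output $\widetilde X(z)$ is holomorphic near $\Delta$, because no conjugation is used. The solution is
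\[
X(z)=\frac{X_*}{1-\ii z},\qquad X_*=t\,(e_1e_2^\top+\ii e_2e_1^\top).
\]
The holomorphic function $X_*-(1-\ii z)\widetilde X(z)$ equals $X_*$ at the center $z=-\ii$. By the mean value property, its norm is at least $\|X_*\|_F$ at some $z\in\partial\Delta$. Dividing by $|1-\ii z|$ completes the proof. \qed
\end{proof}

\section{Conclusion}

Smith's doubling iteration needs no spectral hypothesis once it is completed by a positive definite Stein equation and an averaging pass. For every consistent $\top$-Stein equation, $k$ doubling steps leave a residual of at most $2^{-k}\|X\|_F$. For coefficients of bounded norm, the worst-case number of exact matrix products and inversions needed for a residual of $\varepsilon\|X\|_F$ is $\Theta(\log(1/\varepsilon))$. We do not know whether a comparable count, independent of the dimension, can be reached with a working precision of only polylogarithmically many bits in $1/\varepsilon$.

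\end{document}
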